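# HOW MANY IMAGINED REWARDS DOES A CONTEXTUAL BANDIT NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Imagined Reward Thompson Sampling with conditioning (IRTS-C) draws τ synthetic rewards per arm, conditions on them, and acts greedily. Its known regret bound is linear in the horizon for every fixed τ. Yet on a linear bandit with Gaussian contexts it has been reported to beat exact Thompson sampling (TS) with τ = 1, while the greedy policy fails badly. We show that this model has a phase transition in τ. Let g be the smallest distance from the slope of an arm that is optimal somewhere to the convex hull of the other slopes. For almost every environment, the expected regret is at most $T^{(1-g\sqrt\tau)_+^2+o(1)}$, and this exponent is attained almost everywhere on an open set of environments. When $\tau g^2>1$ and every arm is optimal somewhere, the regret is logarithmic with an explicit constant, exactly half that of TS. A general lower bound shows that a budget of order $1/g^2$ is necessary, up to logarithmic factors in fixed dimension. Consequently, every fixed budget has Bayesian regret $T^{1-o(1)}$.

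## 1 INTRODUCTION

Thompson sampling requires a posterior over parameters, which an in-context learner does not expose. Anonymous (2027) propose IRTS-C as a substitute that uses only predictions. It generates τ imagined rewards for each arm and plays the arm with the best updated predictive mean. For bounded rewards they prove a Bayesian regret bound containing the term $T\sqrt{\log K/(2\tau)}$, which is sublinear only if τ grows with T.

One of their experiments behaves very differently. In a linear bandit with intercepts and Gaussian contexts, the regret after $10^6$ rounds is about 16,000 for greedy, 305 for TS, and 202 for IRTS-C with one imagined reward. They conjecture that fresh contexts supply the missing exploration. But greedy has fresh contexts too, so the imagined reward must contribute something essential. This leads to our question:

*When does a fixed number of imagined rewards provide enough exploration for all time, and how large must that number be?*

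The answer depends on a geometric margin g between the arms' slopes. Our contributions are:

1. An upper bound $T^{(1-g\sqrt\tau)_+^2+o(1)}$ on the regret, for any number of arms and any dimension. It becomes polylogarithmic once $\tau>1/g^2$.
2. The exact logarithmic regret above this threshold when every arm is optimal somewhere. The constant does not depend on τ and is half that of TS.
3. Two lower bounds. One applies to almost every environment and locates the critical budget up to logarithmic and dimensional factors. The other shows that the exponent, and hence the constant 1 in the threshold, cannot be improved in general.

## 2 BACKGROUND

**The contextual task.** We use the model of the experiment above, with any $K\ge2$ and $d\ge1$. Contexts $X_t\sim\mathcal N(0,I_d)$ are independent and have density $p$. Put $\phi(x)=(1,x)$. Arm $a$ has parameter $\theta_a=(b_a,w_a)$ and mean reward $\mu_a(x)=b_a+w_a\cdot x$. Rewards carry independent $\mathcal N(0,1)$ noise. Under the learner's prior, the $\theta_a$ are independent $\mathcal N(0,I_{d+1})$. With $\mu^\star=\max_a\mu_a$, the regret in environment θ is

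$$\mathcal R_\theta(T)=\mathbb E_\theta\sum_{t=1}^T\big(\mu^\star(X_t)-\mu_{A_t}(X_t)\big).$$

The Bayesian regret $\mathcal R(T)$ is its prior average. "Almost every θ" refers to the prior, or equivalently to Lebesgue measure.

**Posterior.** Given the history $\mathcal H_t$ before round $t$, the arms have independent posteriors $\mathcal N(m_{t,a},V_{t,a}^{-1})$, where

$$V_{t,a}=I+\sum_{s<t:\,A_s=a}\phi(X_s)\phi(X_s)^\top .$$

The posterior mean and variance of $\mu_a(x)$ are $\hat\mu_{t,a}(x)=m_{t,a}\cdot\phi(x)$ and $v_{t,a}(x)=\phi(x)^\top V_{t,a}^{-1}\phi(x)$.

**Slope margin.** Let $\mathcal C_a$ be the set of contexts at which $a$ is the unique best arm. Call $a$ *active* if $\mathcal C_a\ne\varnothing$. Define

$$g_a=\operatorname{dist}\big(w_a,\operatorname{conv}\{w_j:j\ne a\}\big),\qquad g=\min_{a\text{ active}}g_a .$$

If $g_a>0$, some unit vector $u$ satisfies $u\cdot(w_a-w_j)\ge g_a$ for all $j\ne a$. The advantage of arm $a$ then grows at rate at least $g_a$ in direction $u$, so in particular $a$ is active.

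## 3 ALGORITHM AND THEORETICAL RESULTS

Contextual IRTS-C imagines $\tau\ge1$ rewards per arm at the current context. For each arm their average has law $\mathcal N(\hat\mu,v+1/\tau)$. Conditioning moves the predictive mean a fraction $v/(v+1/\tau)$ of the way towards that average. The algorithm therefore maximises the score

$$\hat\mu_{t,a}(X_t)+\sigma_\tau\big(v_{t,a}(X_t)\big)Z_{t,a},\qquad \sigma_\tau(v)=\frac{v}{\sqrt{v+1/\tau}},\tag{1}$$

where the $Z_{t,a}$ are independent standard normals. The function $\sigma_\tau(v)$ increases in both τ and $v$, and is at most $\min\{\sqrt v,\sqrt\tau\,v\}$. The case $\tau=\infty$ is TS. All proofs are in Appendix A.

### 3.1 Upper bounds

**Theorem 3.1 (A sufficient budget).** *Fix a finite τ. For almost every θ,*

$$\mathcal R_\theta(T)\le T^{(1-g\sqrt\tau)_+^2+o(1)},$$

*and $\mathcal R_\theta(T)=O(\log^3T)$ if $\tau g^2>1$.*

When every $g_a$ is positive, put $\Sigma_a=\mathbb E[\phi(X)\phi(X)^\top\mathbf 1\{X\in\mathcal C_a\}]$ and $F_{aj}=\{x:\mu_a(x)=\mu_j(x)=\mu^\star(x)\}$. Define

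$$\Gamma(\theta)=\sum_{a<j}\frac1{2|w_a-w_j|}\int_{F_{aj}}\phi^\top(\Sigma_a^{-1}+\Sigma_j^{-1})\phi\;p\,dS,$$

where $dS$ is surface measure (counting measure if $d=1$).

**Theorem 3.2 (Half the regret of TS).** *Let IRTS-C use a deterministic budget $\tau_t=o(t)$ in round $t$, for example a constant. For almost every θ such that all $g_a>0$ and $\liminf_t\tau_tg^2>1$,*

$$\mathcal R_\theta(T)\sim\Gamma(\theta)\log T,\qquad \mathcal R^{\rm TS}_\theta(T)\sim2\,\Gamma(\theta)\log T .$$

If $K\le d+1$, the slopes are almost surely affinely independent, so all $g_a>0$. A budget $\tau_t=o(t)$ that diverges, however slowly, then halves the regret of TS in almost every environment, without knowledge of g.

### 3.2 Lower bounds

**Theorem 3.3 (A necessary budget).** *There is an absolute constant $C_0$ such that, for every finite τ and almost every θ with $\tau g^2\le1$,*

$$\mathcal R_\theta(T)\ge T^{\,1-C_0\,d\,g\sqrt\tau\,\log(2d/g)-o(1)}.$$

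*For $g=0$ the bound is $T^{1-o(1)}$.*

Thus, for $0<g\le1$, the budget needed for subpolynomial regret is at least of order $(dg\log(2d/g))^{-2}$ and at most $\lfloor g^{-2}\rfloor+1$.

**Theorem 3.4 (The exponent is attained).** *Let $d=1$ and $K=3$. Consider environments in which $w_1>w_2>w_3$, arm 2 is inactive, and*

$$\rho:=(w_1-w_2)\sqrt\tau<1,\qquad w_2-w_3>\frac{2(w_1-w_2)}{1-\rho}.$$

*Here $g=w_1-w_2$. For almost every such θ,*

$$\limsup_{T\to\infty}\frac{\log\mathcal R_\theta(T)}{\log T}=(1-g\sqrt\tau)^2 .$$

**Corollary 3.5 (Bayesian regret).** *For all $K$, $d$ and finite τ, $\mathcal R(T)=T^{1-o(1)}$.*

These results can be interpreted as follows.

- **Where the threshold comes from.** Suppose that, at distance $r$ along its favourable direction, an arm appears to trail by δ although it really leads by $gr$. The negative log-probability of such an error is about $(\delta+gr)^2/(2v)$. A correction needs both that context and a lucky imagined sample, whose negative log-probability is about $r^2/2+\delta^2/(2v)+\delta^2/(2\tau v^2)$. Where $\delta=\sqrt\tau\,rv$, the first quantity exceeds the second by at least $(g\sqrt\tau-1)r^2$. Above the threshold, errors are rare enough to pay for the wait.
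- **Where the factor two comes from.** Once each arm has order $t$ observations, the perturbation in (1) has order $1/t$. This is negligible beside the estimation error $t^{-1/2}$. TS instead adds an independent copy of that error.
- **When no fixed budget suffices.** An active arm with bounded $\mathcal C_a$ has $g_a=0$. The regret is then nearly linear for every fixed τ.

## 4 RELATED WORK

**Sampling future rewards.** The non-contextual IRTS-C rule appears as IRS.FH in Min et al. (2019), with the budget tied to the remaining horizon. Liu et al. (2023) and Zhang et al. (2025) generate an infinite future or all missing outcomes, and Tan et al. (2026) use a Gaussian approximation instead. The closest work is Anonymous (2027), from which we take the algorithm and the model. We know of no earlier logarithmic guarantee or critical budget for this algorithm.

**Exploration from contexts.** Goldenshluger & Zeevi (2013) obtain logarithmic regret by forced sampling. Kannan et al. (2018) and Bastani et al. (2021) show that greedy can succeed when contexts are sufficiently diverse. The covariate diversity condition of the latter fails whenever there is an intercept. Singhvi et al. (2026) find a TS-to-greedy regret ratio tending to two in a high-dimensional model with a shared parameter, where all policies learn equally fast to first order. The factor two is therefore a known effect. Our contribution is to determine when a fixed imagined sample secures it in a model where arms can be abandoned.

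**Under-exploration.** Weighing the probability of an underestimate against the time needed to escape it goes back at least to Agrawal & Goyal (2012). Honda & Takemura (2014) show that rare underestimates give TS polynomial regret under some priors, and Phan et al. (2019) study failures caused by approximate inference. Our lower bounds use the change-of-measure method of Lai & Robbins (1985).

## 5 COMPARISON WITH THE REPORTED EXPERIMENT

We ran no new experiments. The reported one has $K=d=5$. Given the other slopes, the squared distance from $w_a$ to their affine hull is noncentral $\chi^2_2$. Hence the prior probability that $\tau g^2\le1$ is at most $5\,\mathbb P(\chi_2^2\le1/\tau)\le5/(2\tau)$, and Theorem 3.2 covers almost every remaining environment.

The reported regrets are 201.9, 212.3 and 226.6 for $\tau=1,5,10$, against 305.2 for TS. The weak dependence on τ and the advantage over TS agree qualitatively with Theorem 3.2. Corollary 3.5 adds a prediction that the experiment does not show. TS has Bayesian regret $\tilde O(\sqrt T)$ (Russo & Van Roy, 2014), so on average over the prior the ranking eventually reverses for every fixed τ.

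## 6 DISCUSSION

**Limitations.** The results are asymptotic, assume exact Gaussian inference, and exclude a null set of environments. The threshold uses the Gaussian tail of the contexts. Its constant is proved sharp only on the family in Theorem 3.4, and other environments may need a smaller budget.

**Summary and future work.** In this model the required number of imagined rewards is set by the geometry of the slopes and does not grow with the horizon. It remains open to find the exact exponent of every environment and to remove the logarithm from Theorem 3.3.

## A PROOFS

Throughout, $\ell=\log T$ and $T$ is large. Unless stated otherwise, the constants $c,C>0$ and those in $O(\cdot)$ may depend on anything except time.

We discard two null sets of environments: those with two equal slopes, and those where $\inf_x(\max_{j\ne a}\mu_j-\mu_a)=0$ for some $a$. The second is null because the equation determines $b_a$ from the other coordinates. Every inactive arm is then suboptimal by a uniform positive amount.

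### A.1 Standard facts

Let $\beta_{t,a}=\|m_{t,a}-\theta_a\|_{V_{t,a}}$. Cauchy–Schwarz gives, for every nonzero vector $e$,

$$|\hat\mu_{t,a}(x)-\mu_a(x)|\le\beta_{t,a}\sqrt{v_{t,a}(x)},\qquad v_{t,a}(x)\ge\frac{(e\cdot\phi(x))^2}{e^\top V_{t,a}e}.\tag{2}$$

Under $\mathbb P_\theta$, the ratio of prior to posterior density at $\theta_a$ is a martingale of mean one. Ville's inequality gives the mixture bound (cf. Abbasi-Yadkori et al., 2011): with probability at least $1-e^{-z}$,

$$\beta_{t,a}^2\le|\theta_a|^2+\log\det V_{t,a}+2z\quad\text{for all }t.\tag{3}$$

Suppose an arm has been pulled $n$ times, at contexts of norm at most $r$, with posterior variances $v_1,\dots,v_n$ at those pulls. The determinant lemma and Hadamard's inequality give

$$\prod_i(1+v_i)=\det V\le(1+n)(1+nr^2)^d,\qquad \sum_i\min(v_i,1)\le2\log\det V.\tag{4}$$

For $\varepsilon\le1$, call a round *ε-informative* if $v_{t,A_t}(X_t)\ge\varepsilon$. If the first $T$ contexts have norm at most $T$, then by (4) at most $C\ell/\varepsilon$ of those rounds are ε-informative.

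Let $\mathcal E_T$ be the event that $|X_t|,|Z_{t,a}|,\beta_{t,a}\le C\sqrt\ell$ for all $t\le T$ and all $a$. For suitable $C$, $\mathbb P_\theta(\mathcal E_T^c)=O(T^{-3})$. On $\mathcal E_T$, each score differs from the true mean by at most $C\sqrt{\ell\,v_{t,a}(X_t)}$.

Finally, an active arm beats all others by a fixed amount on some ball. By Hoeffding's inequality, if arm 1 is active then

$$\mathcal R_\theta(T)\ge cT\Big(\mathbb P_\theta\big(\text{arm 1 is pulled at most }\sqrt T\text{ times by round }T\big)-e^{-cT}\Big).\tag{5}$$

### A.2 An escape bound

Fix an arm $a$, a finite τ, an integer $k\ge1$, and $B,g_0>0$. Put

$$\Theta=\{\theta:|\theta|\le B,\ g_a\ge g_0\},\qquad\rho=g_0\sqrt\tau,\qquad\varepsilon=\ell^{-k-1}.$$

For a posterior state $(m_j,V_j)_j$, let $Q(\theta)=\frac12\sum_j\|m_j-\theta_j\|_{V_j}^2$. The next lemma shows that a state which rarely produces information about a poorly known arm must make all of Θ implausible. Its constants are uniform over states and over Θ.

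**Lemma A.1.** *Let $q$ be the probability that the next round is ε-informative, under any budget in $[\tau,\infty]$. Suppose that $\lambda_{\min}(V_a)<\ell^k$ and $q\le\ell^{k+3}/T$. Then every $\theta\in\Theta$ satisfies*

$$Q(\theta)\ge L_T:=\begin{cases}\rho(2-\rho)\ell-C\sqrt\ell,&\rho\le1,\\ \ell+c\sqrt\ell,&\rho>1.\end{cases}$$

*Proof.* Fix $\theta\in\Theta$. We may assume $Q=Q(\theta)\le2\ell$, so every $\beta_j\le2\sqrt\ell$.

**Step 1: a sufficient condition for an informative round.** Put

$$\delta(x)=\Big(1+\max_{j\ne a}\mu_j(x)-\hat\mu_a(x)\Big)_+ .$$

Since $|m_a|\le B+2\sqrt\ell$, this function is $O(\sqrt\ell)$-Lipschitz.

Suppose that $v_a(x)\ge\varepsilon$, $\sigma_\tau(v_a(x))Z_a\ge\delta(x)$, and $Z_j\le0$ for all $j\neq a$. By (2), an arm $j$ with $v_j(x)<\varepsilon$ has score at most $\mu_j(x)+2\sqrt{\ell\varepsilon}<\mu_j(x)+1$, so it loses to $a$. The round is therefore informative whichever arm wins. Writing $\bar\Phi$ for the standard normal tail,

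$$q\ge2^{1-K}\int_{\{v_a\ge\varepsilon\}}\bar\Phi\Big(\frac{\delta(x)}{\sigma_\tau(v_a(x))}\Big)p(x)\,dx.\tag{6}$$

**Step 2: choosing a context.** Take a unit vector $u$ with $u\cdot(w_a-w_j)\ge g_0$ for all $j\ne a$, and let $r_0=(4B+2)/g_0$. On the unit ball centred at $r_0u$, arm $a$ leads by at least 2.

For any unit $e\in\mathbb R^{d+1}$, the maximum of $|e\cdot\phi|$ on this ball is at least $1/(1+r_0)$. Applying (2) to a lowest eigenvector of $V_a$ gives a point $x_0$ in the ball with $v_a(x_0)\ge c\ell^{-k}\ge\varepsilon$.

Let $x_r=x_0+ru$. By the intermediate value theorem, some $r\ge0$ satisfies

$$\delta(x_r)=\sqrt\tau\,r\,v_a(x_r).$$

Indeed, the left side is nonnegative and grows at most linearly, while the right side starts at zero and grows cubically. Fix this $r$, and write $v=v_a(x_r)$ and $y=\tau v$.

If $r>0$, then $\delta(x_r)>0$, so $\mu_a(x_r)-\hat\mu_a(x_r)\ge1+g_0r+\sqrt\tau rv$. By (2), $2Qv\ge(1+g_0r+\sqrt\tau rv)^2$, and in particular $v\ge1/(4\ell)$. Whether or not $r>0$, we obtain

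$$v\ge\varepsilon,\qquad Q\ge\frac{r^2(\rho+y)^2}{2y}.\tag{7}$$

It follows that $r^2$ and $r^2y$ are $O(\ell)$.

**Step 3: the probability of escape.** Put $z=\delta(x_r)/\sigma_\tau(v)=r\sqrt{1+y}=O(\sqrt\ell)$. Since $v_a$ is convex, $v_a\ge v$ on at least half of the ball of radius $\varepsilon/\ell$ about $x_r$. Since $\sigma_\tau(v)\ge\varepsilon/2$, the argument of $\bar\Phi$ in (6) is at most $z+O(\ell^{-1/2})$ on that half-ball.

The half-ball has volume $\ell^{-O(1)}$, and $|x|^2\le r^2+O(1+r)$ on it. Using $\bar\Phi(s)\ge ce^{-s^2/2}/(1+s)$ for $s\ge0$, we get

$$-\log q\le J+O(r+\log\ell),\qquad J:=\frac{r^2+z^2}2=\frac{r^2(2+y)}2 .$$

The hypothesis on $q$ now gives $J\ge\ell-O(r+\log\ell)$.

**Step 4: comparing $Q$ with $J$.** The identity

$$(\rho+y)^2-\rho(2-\rho)\,y(2+y)=\big(\rho-(1-\rho)y\big)^2\tag{8}$$

and (7) give $Q\ge\rho(2-\rho)J$. This proves the case $\rho\le1$.

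For $\rho>1$, (7) gives $Q\ge J+(\rho-1)r^2$. We have $y\le\tau|\phi(x_r)|^2=O(1+r^2)$, so $J\ge\ell/2$ forces $r^2\ge c\sqrt\ell$. Hence

$$Q\ge\ell+(\rho-1)r^2-O(r+\log\ell)\ge\ell+c\sqrt\ell.\qquad\square$$

**Proposition A.2.** *Fix a finite τ and a deterministic schedule with $\tau_t\in[\tau,\infty]$ for all large $t$. For almost every θ, every arm with $g_a>0$, and every $k$,*

$$\mathbb P_\theta\big(\lambda_{\min}(V_{T,a})<\ell^k\big)\le T^{-1+(1-g_a\sqrt\tau)_+^2+o(1)}.$$

*If $\tau g_a^2>1$, this probability is $O(1/(T\ell^2))$.*

*Proof.* Call the event $\mathcal F_T$, and fix Θ as above.

**Step 1: a bound under the prior.** Draw $\theta^\star$ from the prior. Let $\iota_t$ indicate that round $t$ is ε-informative, and let $q_t=\mathbb E[\iota_t\mid\mathcal H_t]$. Sum over $T/2\le t<T$. We have $\mathbb E\exp\sum(q_t/2-\iota_t)\le1$, and $\sum\iota_t\le C\ell^{k+2}$ unless some context has norm above $T$. By Markov's inequality, outside an event of probability $O(T^{-3})$, some $t$ in this range has $q_t\le\ell^{k+3}/T$.

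Let ν be the first such $t$. The matrices $V_{t,a}$ increase with $t$, so on $\mathcal F_T\cap\{\theta^\star\in\Theta\}$ Lemma A.1 gives $Q_\nu(\theta^\star)\ge L_T$. The event $\{\nu=t\}$ is determined by $\mathcal H_t$. Given $\mathcal H_t$, the variable $2Q_t(\theta^\star)$ is exactly $\chi^2_{K(d+1)}$. Therefore

$$\mathbb P(\mathcal F_T,\ \theta^\star\in\Theta)\le O(T^{-3})+\mathbb P\big(\chi^2_{K(d+1)}\ge2L_T\big)\le\ell^Ce^{-L_T}.$$

**Step 2: individual environments.** The sum of $\ell^{-C-2}e^{L_T}\mathbb P_\theta(\mathcal F_T)$ over powers of two $T$ has finite prior integral on Θ. For almost every $\theta\in\Theta$, it follows that $\mathbb P_\theta(\mathcal F_T)=O(\ell^{C+2}e^{-L_T})$ along powers of two. For other $T$, use the preceding power of two with $k+1$ in place of $k$.

Take the union of the exceptional sets over integers $B,k$ and rational $g_0$. Choosing $g_0$ close to $g_a$ proves both claims. □

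### A.3 Proof of Theorem 3.1

The case $g=0$ is trivial because $\mathcal R_\theta(T)=O(T)$. Assume $g>0$.

**Step 1: information grows linearly.** For each active arm $a$, fix a unit ball $U_a$ on which it leads by at least 1. Suppose that $\mathcal E_T$ holds and that every active arm has $\lambda_{\min}(V_{\lfloor T/2\rfloor,a})\ge\log^3\lfloor T/2\rfloor$. During $[T/2,T)$, the score errors of active arms are then $O(\ell^{-1/2})$.

If $X_t\in U_a$ and another arm is played, that arm has score error at least $1/2$. The round is then $(c/\ell)$-informative, and there are only $O(\ell^2)$ such rounds. Thus

$$V_{T,a}\succeq\sum_{T/2\le t<T}\phi(X_t)\phi(X_t)^\top\mathbf 1\{X_t\in U_a\}-O(\ell^2)I .$$

The summands are independent and bounded, with a fixed positive definite mean. For small $c$, let $\mathcal G_T$ be the event that $V_{T,a}\succeq cTI$ for all active $a$. Hoeffding's inequality and Proposition A.2 give

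$$\mathbb P_\theta(\mathcal G_T^c)\le T^{-1+(1-g\sqrt\tau)_+^2+o(1)},\qquad \sum_T\mathbb P_\theta(\mathcal G_T^c)<\infty\ \text{ if }\tau g^2>1.\tag{9}$$

This step holds for every schedule allowed in Proposition A.2.

**Step 2: summing the regret.** The regret $\Delta_t$ of round $t$ is at most $C|\phi(X_t)|$, and $X_t$ is independent of $\mathcal G_t$. So $\mathcal G_t^c$ contributes at most $C\,\mathbb P_\theta(\mathcal G_t^c)$ to $\mathbb E_\theta\Delta_t$. By Cauchy–Schwarz, $\mathcal E_t^c$ contributes $O(t^{-3/2})$.

On $\mathcal G_t\cap\mathcal E_t$, active arms have score errors $O(t^{-1/2}\log t)$. There are two kinds of mistake.

- Playing a wrong active arm costs $O(t^{-1/2}\log t)$ and requires $X_t$ to lie in one of finitely many slabs of that width. The expected cost is $O(t^{-1}\log^2t)$.
- For large $t$, playing an inactive arm requires a score error bounded away from zero, and hence a $(c/\log t)$-informative round. On $\mathcal E_T$ there are $O(\ell^2)$ of these up to time $T$, each costing $O(\sqrt\ell)$. Their total contribution on $\mathcal E_T^c$ is $O(T^{-1/2})$.

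Hence $\mathcal R_\theta(T)\le O(\ell^3)+C\sum_{t\le T}\mathbb P_\theta(\mathcal G_t^c)$, and (9) completes the proof. □

### A.4 Proof of Theorem 3.2

For both policies, (9) applies with some finite τ satisfying $\tau g^2>1$. The events $\mathcal G_t^c$ contribute bounded total regret. It suffices to show that $t\,\mathbb E_\theta[\Delta_t\mathbf 1_{\mathcal G_t}]$ tends to Γ for IRTS-C and to 2Γ for TS.

**Step 1: the cost of a small score error.** Let $\xi=(\xi_a)_a$ be functions with $|\xi_a(x)|\le M(1+|x|)$. Let $\mathcal L_h(\xi)$ be the expected regret of maximising $\mu_a(X)+h\xi_a(X)$ for one round. We claim that $\mathcal L_h(\xi)\le CM^2h^2$. We also claim that if $h_n\to0$ and $\xi^{(n)}\to\xi$ locally uniformly, with a common $M$ and ξ continuous, then

$$h_n^{-2}\mathcal L_{h_n}(\xi^{(n)})\to\sum_{a<j}\frac1{2|w_a-w_j|}\int_{F_{aj}}(\xi_a-\xi_j)^2p\,dS.\tag{10}$$

Consider the regret from playing $j$ on $\mathcal C_a$, and put $w=w_a-w_j$. Write $x=y+hs\,w/|w|$, where $\mu_a(y)=\mu_j(y)$ and $s>0$. The regret at $x$ is $hs|w|$, the volume element is $h\,ds\,dS(y)$, and $p(x)\le Cp(y)$.

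The mistake requires $s|w|\le2M(1+|y|+hs)$. If $4Mh\le|w|$, this forces $s\le4M(1+|y|)/|w|$, which gives both the bound $CM^2h^2$ and an integrable dominating function. If $4Mh>|w|$, the bound is immediate.

Since all $g_a>0$, no three slopes are collinear. So for almost every $y$, no third arm ties with $a$ and $j$. The indicator of the mistake therefore converges almost everywhere to $\mathbf 1\{y\in F_{aj},\ s|w|<\xi_j(y)-\xi_a(y)\}$. Integrating over $s$ and summing over ordered pairs proves (10).

**Step 2: the estimation error.** By Borel–Cantelli, $\mathcal G_t\cap\mathcal E_t$ almost surely holds for all large $t$. Mistakes are thus eventually confined to arbitrarily thin slabs around the hyperplanes $\{\mu_a=\mu_j\}$. The strong law gives $V_{t,a}/t\to\Sigma_a$ almost surely.

Let $\zeta_s$ be the reward noise and $N_{t,a}=\sum_{s<t}\mathbf 1\{A_s=a\}\phi(X_s)\zeta_s$. Then $m_{t,a}-\theta_a=V_{t,a}^{-1}(N_{t,a}-\theta_a)$. The martingale $N_t=(N_{t,a})_a$ has increments with bounded fourth moments. Revealing $X_s,A_s$ before $\zeta_s$, its predictable covariance is block diagonal with blocks $V_{t,a}-I$. By the martingale central limit theorem, the vectors $\sqrt t(m_{t,a}-\theta_a)$ converge jointly in law to independent $W_a\sim\mathcal N(0,\Sigma_a^{-1})$. Burkholder's inequality gives $\mathbb E|N_t|^4=O(t^2)$.

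**Step 3: the limit.** Given $\mathcal H_t$ and $Z_t$, the expected regret is $\mathcal L_{1/\sqrt t}(\xi_t)$, where

$$\xi_{t,a}(x)=\sqrt t(m_{t,a}-\theta_a)\cdot\phi(x)+\sqrt t\,\sigma_{\tau_t}(v_{t,a}(x))Z_{t,a}.$$

On $\mathcal G_t$ we may take $M=C(1+|N_t|/\sqrt t+|Z_t|)$, which is bounded in $L^4$. So $t\,\mathcal L_{1/\sqrt t}(\xi_t)\mathbf 1_{\mathcal G_t}$ is uniformly integrable.

For IRTS-C, $\sqrt t\,\sigma_{\tau_t}(v)\le\sqrt{t\tau_t}\,v\to0$ locally uniformly, so the limiting error is $\xi_a=W_a\cdot\phi$. For TS it is $\xi_a=W_a\cdot\phi+(\phi^\top\Sigma_a^{-1}\phi)^{1/2}Z_a$, with $Z$ independent of $W$.

Apply Skorokhod's representation to $(\sqrt t(m_t-\theta),V_t/t,Z_t)$, use (10), and take expectations. The value of $\mathbb E(\xi_a-\xi_j)^2$ is $\phi^\top(\Sigma_a^{-1}+\Sigma_j^{-1})\phi$ for IRTS-C and twice that for TS. □

### A.5 Proof of Theorem 3.3

Let arm 1 be active with $g_1=g$. Let $w'$ be the point of $\operatorname{conv}\{w_j:j\ge2\}$ nearest to $w_1$, and let $S$ index the vertices of this hull. Fix $\eta>0$ with $g\le\eta\le\tau^{-1/2}$, and put

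$$D=\eta\sqrt\ell,\qquad\kappa=\frac{\eta}{64\sqrt\tau},\qquad N=\Big\lceil\frac{C_1d}\kappa\log\frac{2d}\eta\Big\rceil,$$

where $C_1$ is a large absolute constant. Obtain θ′ from θ by replacing $\theta_1$ with $(-D,w')$. Then

$$\max_{j\in S}\mu_j(x)\ge\mu_1'(x)+D-C\quad\text{for all }x.\tag{11}$$

We construct an event under $\mathbb P_{\theta'}$ on which arm 1 is pulled fewer than $N$ times.

**Step 1: the first pull.** Draw in advance the noise for the first $N$ pulls of arm 1, and require each value to lie in $[-1,1]$. This has constant probability. It ensures that $\|m_1-\theta_1'\|_{V_1}\le|\theta_1'|+\sqrt N\le2D$ as long as there have been at most $N$ pulls.

Also require $|X_1|\le1/\ell$ and $A_1=1$, which has probability at least $c\ell^{-d}$. After this pull, $\hat\mu_1(x)=-D/2+O(1)$ for $|x|\le\sqrt\ell$.

**Step 2: the other arms are learned.** Let $t_1=\lceil\exp(\ell^{1/4})\rceil$. In rounds $2,\dots,t_1$, couple the algorithm with a run on arms $2,\dots,K$ alone, using the same randomness. In that smaller problem the arms of $S$ have positive margins.

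With probability tending to one, the smaller run satisfies $\mathcal E_{t_1}$ and ends with $\lambda_{\min}(V_j)\ge\ell^3$ for all $j\in S$. This follows from Proposition A.2 with $k=12$, or from the law of large numbers if $K=2$. With probability tending to one, also $|Z_{t,1}|=O(\ell^{1/8})$ in these rounds.

On these events, all scores in the smaller run are $O(\ell^{1/4})$ in absolute value, while arm 1 has score $-D/2+O(\ell^{1/4})$. So arm 1 is not pulled, and the runs agree.

**Step 3: $d$ pulls at large contexts.** In each of the next $d$ rounds, choose a unit vector $u$ orthogonal to the earlier contexts of this step. Require $|X_t-Du|\le1$, $Z_{t,1}\ge5D$, and $Z_{t,j}\le0$ for $j\ge2$. These requirements have total probability $T^{-13d\eta^2-o(1)}$.

By (2) with $e=(0,u)$, arm 1 has variance $v\ge(D-1)^2/2\ge D^2/3$ at $X_t$. Its score is at least $5D\sqrt{v/2}-2D\sqrt v-O(\sqrt\ell)\ge c\ell$. The other scores are at most $O(\ell^{5/8})$. So arm 1 is pulled in each of these rounds, and afterwards $\det V_1\ge(D^2/3)^d$.

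**Step 4: few further pulls.** In the remaining rounds up to $T$, require $|X_t|,|Z_{t,j}|\le2\sqrt\ell$ for all $j$. This has probability tending to one. Also require (3) with $z=14d\ell$ for each $j\ge2$. This removes probability at most $KT^{-14d}$, which is negligible since $\eta\le1$.

The arms of $S$ now have score errors $o(1)$. By (11), each further pull of arm 1, up to the $N$th, requires

$$D-C\le2D\sqrt v+2\sqrt{\tau\ell}\,v,$$

and hence $v\ge\kappa$. If the $N$th pull occurred, (4) would give $(D^2/3)^d(1+\kappa)^{N-d-1}\le(1+N)(1+4N\ell)^d$, and so

$$(1+\kappa)^{N-d-1}\le(1+N)^{d+1}(12/\eta^2)^d .$$

The logarithm of the left side is at least $\frac14C_1d\log(2d/\eta)$. Since $\kappa\ge\eta^2/64$, that of the right side is at most an absolute constant times $(\log C_1)\,d\log(2d/\eta)$. This is a contradiction for large $C_1$.

**Step 5: change of measure.** On the constructed event, each pull of arm 1 has $|\mu_1-\mu_1'|\le|b_1|+D+2g\sqrt\ell\le4D$. The likelihood ratio $d\mathbb P_\theta/d\mathbb P_{\theta'}$ of the history is therefore at least $\exp(-N(8D^2+4D))$. Hence

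$$\mathbb P_\theta(\text{arm 1 is pulled fewer than }N\text{ times by round }T)\ge T^{-(13d+8N)\eta^2-o(1)}.$$

We have $(13d+8N)\eta^2\le C_0\,d\,\eta\sqrt\tau\log(2d/\eta)$. Apply (5), taking $\eta=g$ if $g>0$ and letting $\eta\downarrow0$ otherwise. □

### A.6 Proof of Theorem 3.4

Theorem 3.1 gives the upper bound. For the lower bound, obtain θ′ by replacing $\theta_1$ with $(b',w_2-h)$, where $b'\le\min(b_2,b_3)-2$ and $0<2h<w_2-w_3$. Then

$$\max(\mu_2,\mu_3)(x)-\mu_1'(x)\ge h|x|+2 .$$

By Fubini's theorem, for almost every θ we can choose $b'$ and $h$, with $h$ arbitrarily close to $g/(1-\rho)$, so that Proposition A.2 holds at θ′.

Steps 1–3 hold $\mathbb P_{\theta'}$-almost surely for large $t$. In them $\ell=\log t$, constants may be random, and the index of arm 1 is dropped.

**Step 1: a constraint on every late pull.** Arms 2 and 3 have positive margins at θ′. Proposition A.2 with $k=4$ and Borel–Cantelli along powers of two give $\lambda_{\min}(V_{t,j})\ge\ell^3$ eventually for $j=2,3$. Since $\mathcal E_t$ also holds eventually, their score errors tend to zero. A late pull of arm 1 at context $x$ therefore requires

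$$h|x|+1\le\beta\sqrt v+\sigma_\tau(v)|Z|.\tag{12}$$

Since $\beta,|Z|=O(\sqrt\ell)$, this gives $v\ge c/\ell$, so there are $O(\ell^2)$ pulls by time $t$. Then (4) and (3) give $\log\det V=O(\log\ell)$ and $\beta^2=O(\log\ell)$.

Substituting this and $\sigma_\tau(v)\le\sqrt\tau v$ into (12) improves the bound to $v\ge c/\sqrt\ell$. Hence $\beta\sqrt v/\sigma_\tau(v)=\beta\sqrt{1+1/(\tau v)}=o(\sqrt\ell)$. By Borel–Cantelli, $X_t^2+Z_t^2\le(2+o(1))\ell$. Dividing (12) by $\sigma_\tau(v)$ now gives

$$x^2+(h|x|+1)^2\Big(\frac1v+\frac1{\tau v^2}\Big)\le(2+o(1))\ell .$$

Put $\gamma=h/\sqrt\tau+h^2/2$. We deduce two bounds, the second by applying AM–GM to $x^2+h^2x^2/(\tau v^2)$:

$$1+|x|\le C\sqrt\ell\min(v,1),\qquad x^2/v\le(1+o(1))\,\ell/\gamma.\tag{13}$$

By (4), the sum of $1+|x|$ over all pulls before time $t$ is $O(\sqrt\ell\log\ell)$.

**Step 2: the number of pulls is not too small.** Write $V=\begin{pmatrix}n&u\\u&s\end{pmatrix}$, so $n-1$ is the number of pulls and $n,|u|=O(\sqrt\ell\log\ell)$. We claim that $n\ge\ell^{1/10}$ eventually.

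If this fails at a large time $t$, then (2) with $e=(1,0)$ gives $v\ge\ell^{-1/10}$ at all contexts throughout $[t/2,t)$. So $\sigma_\tau(v)\ge c\ell^{-1/10}$ and $\beta\sqrt v/\sigma_\tau(v)=O(\ell^{1/10})$. Every round in this interval with $|X|\le1$ and $Z\ge\ell^{1/4}$ is then a pull.

Each round has this property independently with probability $t^{-o(1)}$. By Chernoff's bound and Borel–Cantelli, more than $\sqrt t$ rounds have it for all large $t$. This contradicts $n<\ell^{1/10}$.

**Step 3: $\liminf s/\ell\le1/\gamma$.** Suppose instead that $s\ge(1+\eta)\ell/\gamma$ eventually, for some $\eta>0$. At a late pull, (13) and Step 2 give

$$v=\frac{x^2}s+\frac{(1-ux/s)^2}{n-u^2/s}\le\frac{1+o(1)}{1+\eta}\,v+O(\ell^{-1/10}\log^2\ell).$$

So $v=O(\ell^{-0.09})$, and (13) gives $|x|=O(\ell^{0.41})$. Summing over pulls,

$$s=1+\sum x^2=O(\ell^{0.41}\sqrt\ell\log\ell)=o(\ell),$$

which is a contradiction.

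**Step 4: change of measure.** Let $I_t=\frac12\sum(\mu_1-\mu_1')^2$, summed over the pulls of arm 1 before $t$. The two slopes differ by $g+h$, so $I_t=(g+h)^2s/2+o(\log t)$. By Step 3, almost surely

$$\liminf_t\frac{I_t}{\log t}\le\omega:=\frac{(g+h)^2}{2\gamma}.$$

Since $I_t$ is nondecreasing, the same holds along powers of two.

The log-likelihood ratio of $\mathcal H_t$ for θ′ against θ is $I_t+M_t$, where $\exp(\lambda M_t-\lambda^2I_t)$ is a nonnegative $\mathbb P_{\theta'}$-martingale for every $\lambda>0$. Thus $M_t\le\lambda I_t+O(1)$ almost surely. For any $\omega'>\omega$, the event

$$\mathcal A_T=\{n_T\le\log T,\ \ I_T+M_T\le\omega'\log T\}$$

therefore occurs for infinitely many powers of two $T$, almost surely. By Borel–Cantelli, $\mathbb P_{\theta'}(\mathcal A_T)\ge(\log T)^{-2}$ for infinitely many of them. For these, $\mathbb P_\theta(\mathcal A_T)\ge T^{-\omega'}(\log T)^{-2}$.

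By (5), the regret exponent is at least $1-\omega$. With $y=h\sqrt\tau$ we have $\omega=(\rho+y)^2/(y(2+y))$. As $h\to g/(1-\rho)$, the right side of (8) vanishes and $\omega\to\rho(2-\rho)$. The exponent is therefore at least $(1-\rho)^2$. □

### A.7 Proof of Corollary 3.5

Clearly $\mathcal R(T)=O(T)$. Fix $\epsilon>0$. For every $\eta>0$, the prior gives positive probability to all slopes lying within η of one another, in which case $g\le\eta$. For small enough η, Theorem 3.3 gives $\mathcal R_\theta(T)/T^{1-\epsilon}\to\infty$ for almost every such θ. Fatou's lemma gives $\mathcal R(T)/T^{1-\epsilon}\to\infty$. □
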